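# Null Controllability Of Heat Equations On Fractals With Random Point Masses And One Scalar Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study self-adjoint parabolic equations on a compact space with a continuous Green function. We add to the heat capacity a sequence of random point masses, of polynomially decaying size and arbitrarily small total mass. If the eigenvalues without the masses grow faster than $n\log n$, the loaded system is almost surely null controllable in every time by one scalar control. The only condition on the control is that its continuous stationary profile have an integrable negative power. Neither unique continuation nor a spectral gap is assumed. In particular, the heat equation on any compact resistance space of finite upper box dimension becomes null controllable from one prescribed point, with Dirichlet or Neumann control. On the Sierpiński gasket, with random masses $M_j\le j^{-3}$ at the vertices, we determine the minimal control time up to constants. On the Brownian continuum random tree, null controllability from the root holds almost surely in every time with no added mass.

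**Keywords.** Heat equation, point masses, fractals, pointwise control, moments, spectral averaging.

**AMS subject classification.** 93B05, 93B60, 35K05, 28A80, 47B80.

## 1. Introduction

Fattorini and Russell [10] reduced the null controllability of a parabolic equation by one scalar control to a moment problem. Its solution needs three facts: the series $\sum1/\lambda_n$ converges, the eigenvalues are well separated, and no eigenfunction is too weakly coupled to the control. The first is necessary by Müntz's theorem (see [18]), and it excludes second order equations in domains of dimension at least two. A quantitative failure of the other two produces a positive minimal time [4, 9].

On an interval the problem is well understood, even for rough coefficients [2, 17]. On finite networks, positive results depend on the arithmetic of the lengths [8]. On fractals such as the Sierpiński gasket the series converges, but there are eigenfunctions of arbitrarily small support and eigenvalues of arbitrarily large multiplicity [5, 12]. Even approximate controllability then fails.

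We work in the following setting. Let $K$ be a compact metric space. Let $\mathcal V$ be an infinite-dimensional real Hilbert space of continuous functions on $K$, with scalar product $\mathcal E$, and write $\mathcal E(v)=\mathcal E(v,v)$. Throughout, we assume that there is a Green function $G\in C(K\times K)$:
$$G_x:=G(x,\cdot)\in\mathcal V,\qquad v(x)=\mathcal E(v,G_x)\quad(v\in\mathcal V,\ x\in K).\tag{1.1}$$
The heat capacity is
$$m=\mu+\sum_{j\ge1}M_j\delta_{x_j},\tag{1.2}$$
where $\mu$ is a finite measure of full support, $M_j\geq 0$ and $\sum M_j<\infty$. With $\mathcal A$ the operator of the form $\mathcal E$ in $L^2(m)$, the control system is
$$u_t+\mathcal A\big(u-h(t)\Theta\big)=0,\qquad u(0)=u^0.\tag{1.3}$$
Here $h\in L^2(0,T)$ is scalar, and $\Theta\in C(K)$ is the stationary state produced by $h=1$. We normalize $|\Theta|\le1$.

The main example is a resistance form $(\mathcal E_0,\mathcal F)$ in the sense of Kigami [15], on an infinite set $K$ which is compact for the resistance metric
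$$R(x,y)=\sup\{|v(x)-v(y)|^2:\ v\in\mathcal F,\ \mathcal E_0(v)\le1\}.$$
This class contains rods, finite networks, compact real trees and the Sierpiński gasket. Given $p\in K$, we consider either the Dirichlet control
$$\frac d{dt}\int uv\,dm+\mathcal E_0(u,v)=0\quad(v\in\mathcal F,\ v(p)=0),\qquad u(t,p)=h(t),\tag{1.4}$$
or the Neumann control
$$\frac d{dt}\int uv\,dm+\mathcal E_0(u,v)=h(t)v(p)\quad(v\in\mathcal F).\tag{1.5}$$

For a rod with one interior mass, null controllability from an end was obtained by Hansen and Martinez [14] for constant coefficients. Ben Amara and Bouzidi [6] treated variable coefficients, and Ammari and Bouzidi [3] finitely many masses. In these works a controllable rod remains controllable after masses are attached.

We show that point masses also create controllability. Choose the $x_j$ independently with law proportional to $\mu$, and the $M_j$ independently and uniformly in $(0,\varepsilon j^{-a})$, where $a>1$ and $0<\varepsilon\le 1$. Assume that the eigenvalues for $\mu$ grow faster than $n\log n$, and that $|\Theta|^{-\gamma}\in L^1(\mu)$ for some $\gamma>0$. Then (1.3) is almost surely null controllable in every time (Theorem 4.1). This covers (1.4) and (1.5) on every compact resistance space of finite upper box dimension. The growth condition cannot be weakened to $\lambda_n\ge cn\log n$ (Remark 5.3).

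Two further results concern particular fractals. On the gasket, take $M_j$ uniform in $(0,j^{-3}e^{-j^\alpha})$ at the $j$-th vertex. The minimal time is then almost surely zero, positive and finite, or infinite, according as $\alpha$ is below, equal to, or above $\log(5/3)/\log3$ (Theorem 5.1). On the continuum random tree the small branches act as the masses, and the unperturbed equation is almost surely null controllable from the root in every time (Theorem 6.1).

We know of no earlier result on null controllability from one point for these spaces. Classical genericity theorems [11, 21] give simple eigenvalues, but not the lower bounds required by the moment problem.

Our starting point is the characteristic equation $F(\lambda)=M\lambda$ of [6]. The separation of $\lambda_n$ and its coupling to the control enter the moment problem only through their product. This product is read off from the value at $\lambda_n$ of an entire function attached to $x_j$. That function does not depend on $M_j$, whereas $\lambda_n$ moves with $M_j$. Hence $\lambda_n$ is unlikely to fall where the function is small. Averaging over a rank one perturbation is an idea from random Schrödinger operators [20, 22]. The set of small values is measured by Cartan's estimate [16].

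Section 2 contains the functional setting, and Section 3 the spectral estimate. In Section 4 we solve the moment problem. Sections 5 and 6 treat the gasket and the random tree.

## 2. Operator Framework And Well-posedness

Put $\|G\|=\max|G|$, so that $v(x)^2\le\|G\|\mathcal E(v)$. For any finite measure $m$ on $K$, set
$$\mathbf G_mf=\int f(y)G_y\,dm(y),\qquad\text{so that}\qquad \mathcal E(\mathbf G_mf,v)=\int fv\,dm.$$
On $\mathcal V$ and on $L^2(m)$, this operator is nonnegative, has trace $\int G(x,x)\,dm$, and has the same nonzero eigenvalues. We denote them by $1/\lambda_n$, with $\lambda_1\le\lambda_2\le\cdots$. We choose eigenfunctions $\phi_n\in\mathcal V$ orthonormal in $L^2(m)$. Then
$$\mathcal E(\phi_n,v)=\lambda_n\int\phi_nv\,dm,\qquad\sum_n\frac1{\lambda_n}\le\|G\|m(K).\tag{2.1}$$
We write $f_n=\int f\phi_n\,dm$. Since $(G_x)_n=\phi_n(x)/\lambda_n$, Bessel's inequality gives
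$$\sum_n\frac{|f_n\phi_n(x)|}{\lambda_n}\le\|f\|_\infty\|G\|m(K).\tag{2.2}$$

Let $\mathcal H$ be the closure of $\mathcal V$ in $L^2(m)$. It has $(\phi_n)$ as an orthonormal basis. System (1.3) means $u_n'+\lambda_nu_n=\lambda_n\Theta_nh$ for every $n$, that is,
$$u_n(t)=e^{-\lambda_nt}u^0_n+\lambda_n\Theta_n\int_0^te^{-\lambda_ns}h(t-s)\,ds.\tag{2.3}$$
The last term is bounded by $\lambda_n^{1/2}|\Theta_n|\,\|h\|_{L^2}$. Thus each $u^0\in\mathcal H$ gives a unique solution in $C([0,T];\mathcal H_{-1/2})$, where $\|u\|_{-1/2}^2=\sum u_n^2/\lambda_n$. If $\Theta\in\mathcal V$, it is the usual variational solution in $C([0,T];\mathcal H)\cap L^2(0,T;\mathcal V)$.

The cost and the minimal time are
$$\mathcal C(T)=\sup_{\|u^0\|_{\mathcal H}\le1}\inf\{\|h\|_{L^2(0,T)}:u(T)=0\},\qquad T_0=\inf\{T:\mathcal C(T)<\infty\}.$$
By the closed graph theorem, $\mathcal C(T)<\infty$ exactly when every $u^0\in\mathcal H$ can be steered to zero at time $T$.

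**Dirichlet and Neumann controls.** Problem (1.4) is (1.3) with $\mathcal V=\{v\in\mathcal F:v(p)=0\}$, $\mathcal E=\mathcal E_0$ and $\Theta=1$.

For (1.5), take $\mathcal V=\mathcal F$, $\mathcal E(v)=\mathcal E_0(v)+v(p)^2$ and $\Theta=1$. A solution of (1.3) with control $h$ is then a solution of (1.5) with control $h-u(\cdot,p)$, and conversely. In either system, the energy estimate bounds $\|u(\cdot,p)\|_{L^2(0,T)}$ by the norms of the datum and of the control, uniformly for bounded $T$. So the two systems have the same minimal time, and their values of $1+\mathcal C(T)$ are comparable for $T\le1$.

In both cases (1.1) holds, with
$$G(x,y)=\kappa+\tfrac12\big(R(x,p)+R(y,p)-R(x,y)\big),\qquad\mathcal E(G_x-G_y)=R(x,y),\tag{2.4}$$
where $\kappa=0$ for (1.4) and $\kappa=1$ for (1.5).

We shall use the counting function $N_m(\lambda)=\#\{n:\lambda_n\le\lambda\}$, the determinant
$$D_m(z)=\det(\mathrm{Id}-z\mathbf G_m)=\prod_n(1-z/\lambda_n),$$
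and the sums
$$V_m(\Lambda)=\sum_n\frac\Lambda{\Lambda+\lambda_n},\qquad W_m(\Lambda)=\sum_n\log\Big(1+\frac{\Lambda^2}{\lambda_n^2}\Big).$$

**Lemma 2.1.**

*i) The functions $N_m,V_m,W_m$ increase with $m$, and $N_{m+\nu}(\lambda)\le N_m(2\lambda)+N_\nu(2\lambda)$.*

*ii) For any $y_1,\dots,y_k\in K$,*
$$N_m(\lambda)\le k+\lambda\int\min_i\mathcal E(G_x-G_{y_i})\,dm(x).$$

*iii) We always have $V_m(\Lambda)=o(\Lambda)$. If $N_m(\lambda)=o(\lambda/\log\lambda)$, then $W_m(\Lambda)=o(\Lambda/\log\Lambda)$. If $N_m(\lambda)\le A\lambda^\theta$ with $0<\theta<1$, then $V_m(\Lambda)$, $W_m(\Lambda)$ and $\log D_m(-\Lambda)$ are at most $C_\theta A\Lambda^\theta$.*

**Proof.** Part i) is the min-max principle for $\mathbf G_{m+\nu}=\mathbf G_m+\mathbf G_\nu$ on $\mathcal V$.

For ii), compress $\mathbf G_m$ to the orthogonal complement of the $G_{y_i}$ in $\mathcal V$. The trace of the compression is at most the displayed integral, and the counting function drops by at most $k$.

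The first assertion of iii) follows from (2.1) by dominated convergence. The others follow from
$$W_m(\Lambda)=\int_0^\infty\frac{2\Lambda^2N_m(t)}{t(t^2+\Lambda^2)}\,dt,\qquad V_m(\Lambda)\le\log D_m(-\Lambda)=\int_0^\infty\frac{\Lambda N_m(t)}{t(t+\Lambda)}\,dt.\qquad\Box$$

## 3. Spectral Estimates For Random Masses

The quantity which governs the moment problem is
$$\Delta_n=|\Theta_n\,Q_n(\lambda_n)|,\qquad\text{where}\quad Q_n(z)=\prod_{k\ne n}(1-z/\lambda_k).$$
It is positive exactly when $\lambda_n$ is simple and $\Theta_n\neq0$. The aim of this section is the following lower bound.

**Theorem 3.1.** *Fix points $x_j$ with $\Theta(x_j)\ne0$ and a summable sequence $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$. Put $\bar m=\mu+\sum\varepsilon_j\delta_{x_j}$. Assume that for every large $\Lambda\in2^{\mathbb N}$ there is $J=J(\Lambda)$ such that*
$$\int v^2\,d\bar m\le\frac1{2\Lambda}\mathcal E(v)+\frac\Lambda2\max_{j\le J}v(x_j)^2\qquad(v\in\mathcal V).\tag{3.1}$$
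*Let the masses $M_j$ in (1.2) be independent and uniform in $(0,\varepsilon_j)$. Then almost surely, for all large $\Lambda\in2^{\mathbb N}$ and all $\lambda_n\le\Lambda$,*
$$\log\frac1{\Delta_n}\le2V_m(\Lambda)+C\Big(W_m(\Lambda)+\max_{j\le J}\log\frac\Lambda{|\Theta(x_j)|}\Big)\log\frac{J\Lambda}{\varepsilon_J},\tag{3.2}$$
*where $C$ is an absolute constant. In particular, every $\Delta_n$ is positive.*

The proof rests on three lemmas, in which $m$ is any finite measure. If $z$ is not an eigenvalue and $f\in C(K)$, the equation $u=f+z\mathbf G_mu$ has the unique continuous solution
$$\mathbf R^m_zf=f+\sum_n\frac{zf_n}{\lambda_n-z}\phi_n.$$
Fix $x\in K$ and define
$$g_m(z)=(\mathbf R_z^mG_x)(x),\qquad P_m(x,z)=D_m(z)\,(\mathbf R_z^m\Theta)(x).$$
Near an eigenvalue $\lambda$,
$$g_m(z)=\frac w{\lambda-z}+O(1),\qquad w=\sum_{\lambda_n=\lambda}\phi_n(x)^2.\tag{3.3}$$
We call $w$ the *weight* of $\lambda$ at $x$. By (2.2), the function
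$$P_m(x,z)=\Theta(x)D_m(z)+z\sum_n\frac{\Theta_n\phi_n(x)}{\lambda_n}Q_n(z)\tag{3.4}$$
is entire, and
$$P_m(x,0)=\Theta(x),\qquad|P_m(x,\lambda_n)|=\Delta_n|\phi_n(x)|\le\Delta_n\sqrt{\|G\|\lambda_n}.\tag{3.5}$$
This also holds at a multiple eigenvalue, where every term of (3.4) vanishes.

**Lemma 3.2.** *If $m'=m+M\delta_x$ with $M\ge0$, then*
$$P_{m'}(x,z)=P_m(x,z),\qquad g_{m'}(z)=\frac{g_m(z)}{1-zMg_m(z)}.$$

**Proof.** Let $z$ be an eigenvalue for neither measure. On $\mathcal V$ we have $\mathbf G_{m'}v=\mathbf G_mv+Mv(x)G_x$. The formula for the determinant of a rank one perturbation gives
$$D_{m'}(z)=D_m(z)\big(1-zMg_m(z)\big).$$
The function $u=\mathbf R_z^{m'}f$ satisfies $u=\mathbf R_z^mf+zMu(x)\mathbf R_z^mG_x$. Hence
$$u(x)=\frac{(\mathbf R_z^mf)(x)}{1-zMg_m(z)}.$$
Take $f=\Theta$ and $f=G_x$. $\Box$

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. Let $\Theta(x)\ne0$, $\Lambda\ge\max(2,\|G\|m(K))$ and $0<\eta\le1/2$. Let $E_m(x,\Lambda,\eta)$ be the set of $\lambda\in[1/\Lambda,\Lambda]$ such that*
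$$\log\frac1{|P_m(x,\lambda)|}>2V_m(\Lambda)+C_0\Big(W_m(\Lambda)+\log\frac\Lambda{|\Theta(x)|}\Big)\log\frac1\eta.$$
*Then $|E_m(x,\Lambda,\eta)|\le\eta\Lambda$.*

**Proof.** We recall Cartan's estimate [16, Chapter I, Theorem 11]. Let $f$ be entire with $f(0)=1$, and let $0<\eta'<1$. In the disc $|z|\le\Lambda$, outside discs whose radii have sum at most $4\eta'\Lambda$,
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta'}\Big)\log\max_{|\xi|=2e\Lambda}|f(\xi)|.$$

Put $\omega=\sum_{\lambda_k>12\Lambda}1/\lambda_k$, so that $\Lambda\omega\le2V_m(\Lambda)$. We apply the estimate to
$$f(z)=e^{\omega z}P_m(x,z)/\Theta(x).$$
Let $|z|\le6\Lambda$. The numbers $\log(1+|z|/\lambda_k)$ for $\lambda_k\le12\Lambda$, and $\log|(1-z/\lambda_k)e^{z/\lambda_k}|$ for $\lambda_k>12\Lambda$, are at most $C\log(1+\Lambda^2/\lambda_k^2)$. In the second case we also have $|e^{z/\lambda_k}|\le2$. Therefore
$$|e^{\omega z}D_m(z)|\le e^{CW_m(\Lambda)},\qquad|e^{\omega z}Q_n(z)|\le2e^{CW_m(\Lambda)}.$$
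By (3.4) and (2.2),
$$|f(z)|\le(1+12\Lambda^2)e^{CW_m(\Lambda)}/|\Theta(x)|.$$
The choice $\eta'=\eta/8$ proves the lemma. $\Box$

The next lemma is a form of spectral averaging. For use in Section 6, the attached mass may depend on the spectral parameter.

**Lemma 3.4.** *Let $S$ be an open interval, and let $M(\sigma,z)$ be a real $C^1$ function on $S\times(0,2\Lambda)$ with $\partial_\sigma M\ge1$. For each $\sigma\in S$, consider a system with a marked point whose function (3.3) satisfies*
$$g^\sigma(z)=\frac{g_m(z)}{1-zM(\sigma,z)g_m(z)}$$
*for all but finitely many $z\in(0,2\Lambda)$. Let $E\subset[1/\Lambda,\Lambda]$ be a Borel set. Then the set of $\sigma$ for which this system has an eigenvalue in $E$ of weight at least $1/\Lambda$ has outer measure at most $\Lambda^2|E|$.*

**Proof.** If $g_m\equiv0$, the set is empty. Otherwise put $F=1/g_m$ and
$$\Psi(\sigma,z)=F(z)-zM(\sigma,z)=1/g^\sigma(z).$$
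Away from the poles of $F$ we have $\partial_\sigma\Psi\le-z<0$. So the zero set of $\Psi$ is the graph $\sigma=Z(z)$ of a $C^1$ function on an open subset of $(0,2\Lambda)$.

Suppose that $\lambda\in E$ is an eigenvalue of weight $w\ge1/\Lambda$ for the parameter $\sigma$. By (3.3), $F$ is regular at $\lambda$, $\Psi(\sigma,\lambda)=0$ and $\partial_z\Psi(\sigma,\lambda)=-1/w$. Thus $\sigma=Z(\lambda)$ and
$$|Z'(\lambda)|\le\frac1{w\lambda}\le\Lambda^2.$$
The set in question is therefore contained in $Z(\{\lambda\in E:|Z'(\lambda)|\le\Lambda^2\})$, whose measure is at most $\Lambda^2|E|$. $\Box$

Eigenvalues, weights and the values of $P_m$ are Borel functions of the data, so the events below are measurable.

**Proof of Theorem 3.1.** Let $\Lambda\in2^{\mathbb N}$ be so large that (3.1) holds and $\Lambda\ge\max(2,\|G\|,\|G\|\bar m(K))$. Then $\lambda_1\ge1/\Lambda$ by (2.1). For $j\le J$, put
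$$\eta=\frac{\varepsilon_J}{J\Lambda^4},\qquad m_j=m-M_j\delta_{x_j},\qquad E_j=E_{m_j}(x_j,\Lambda,\eta).$$
The set $E_j$ does not depend on $M_j$. Let $B_j$ be the event that $m$ has an eigenvalue in $E_j$ of weight at least $1/\Lambda$ at $x_j$. Condition on the other masses, and apply the three lemmas with $M(\sigma,z)=\sigma$. We obtain
$$\mathbb P(B_j)\le\frac{\eta\Lambda^3}{\varepsilon_j},\qquad\text{hence}\qquad\mathbb P\Big(\bigcup_{j\le J}B_j\Big)\le\frac1\Lambda.$$
By the Borel–Cantelli lemma, almost surely none of these events occurs for large $\Lambda\in2^{\mathbb N}$.

Take such a $\Lambda$, and let $\lambda_n\le\Lambda$. Inequality (3.1) for $v=\phi_n$ gives some $j\le J$ with $\phi_n(x_j)^2\ge1/\Lambda$. Hence $\lambda_n\notin E_j$. By (3.5) and Lemma 3.2,
$$\Lambda\Delta_n\ge|P_m(x_j,\lambda_n)|=|P_{m_j}(x_j,\lambda_n)|.$$
Since $V_{m_j}\le V_m$ and $W_{m_j}\le W_m$, the definition of $E_j$ gives (3.2). $\Box$

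## 4. Null Controllability By One Scalar Control

We now state the main result.

**Theorem 4.1.** *Assume (1.1), and suppose that*
$$N_\mu(\lambda)=o\Big(\frac\lambda{\log\lambda}\Big),\qquad\int|\Theta|^{-\gamma}\,d\mu<\infty\quad\text{for some }\gamma>0.\tag{4.1}$$
*Let $a>1$ and $0<\varepsilon\le1$. In (1.2), let all the $x_j$ and $M_j$ be independent, with $x_j$ of law $\mu/\mu(K)$ and $M_j$ uniform in $(0,\varepsilon j^{-a})$. Then almost surely System (1.3) is null controllable in every time $T>0$.*

*If moreover $N_\mu(\lambda)=O(\lambda^\theta)$ with $1/a\le\theta<1$, then almost surely there is $C$ such that, for small $T$,*
$$\log\mathcal C(T)\le C\,T^{-\frac\theta{1-\theta}}\,|\log T|^{\frac1{1-\theta}}.\tag{4.2}$$

The first condition in (4.1) says that the eigenvalues for $\mu$ satisfy $\lambda_n/(n\log n)\to\infty$.

We need two deterministic propositions. The first is a version of the moment method of [4, 10]. We prove it because we need the constants without a gap condition.

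**Proposition 4.2.** *Suppose that $\Delta_n>0$ for all $n$. Then*
$$T_0\le\max\Big(0,\ \limsup_{n\to\infty}\frac{\log(1/\Delta_n)}{\lambda_n}\Big).$$
*If $N_m(\lambda)=O(\lambda^\theta)$ with $0<\theta<1$, and $\log(1/\Delta_n)\le C\lambda_n^\theta\log\lambda_n$ for large $n$, then (4.2) holds.*

**Proof.** Fix $0<s<T$. By Lemma 2.1 there is $B>0$ with $4(1+V_m(B))/B\le s$. Let $\chi$ be the convolution of the uniform probability measures on $[0,4/B]$ and on all the intervals $[0,4/(\lambda_k+B)]$. It is a probability measure on $[0,s]$. Its Laplace transform $\hat\chi(z)=\int e^{-zt}\,d\chi(t)$ therefore satisfies $\hat\chi(\lambda_n)\ge e^{-\lambda_ns}$.

The elementary inequality $(\sin y/y)^2\le(1+y^2/4)^{-1}$ gives, for real $\xi$,
$$|\hat\chi(i\xi)|^2\prod_k\Big(1+\frac{\xi^2}{\lambda_k^2}\Big)\le\frac1{1+\xi^2/B^2}\prod_k\frac{1+\xi^2/\lambda_k^2}{1+\xi^2/(\lambda_k+B)^2}\le\frac{D_m(-B)^2}{1+\xi^2/B^2}.$$
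By Plancherel's theorem and dominated convergence, the distributions
$$\prod_{k\le N,\ k\ne n}(1-\lambda_k^{-1}\partial_t)\,\chi$$
converge in $L^2(\mathbb R)$ as $N\to\infty$. Their limit $q_n$ is supported in $[0,s]$, has Laplace transform $Q_n\hat\chi$, and satisfies $\|q_n\|_{L^2}\le\sqrt B\,D_m(-B)$.

Define
$$h(T-t)=-\sum_n\frac{e^{-\lambda_nT}u_n^0}{\lambda_n\Theta_nQ_n(\lambda_n)\hat\chi(\lambda_n)}\,q_n(t).$$
Since $Q_n(\lambda_k)=0$ for $k\ne n$, formula (2.3) gives $u(T)=0$ whenever this series converges in $L^2$. Consequently
$$\mathcal C(T)\le\sqrt B\,D_m(-B)\Big(\sum_n\frac1{\lambda_n}\Big)\sup_n\frac{e^{-\lambda_n(T-s)}}{\Delta_n}.$$
As $s$ is arbitrarily small, the first assertion follows.

For the second, take $s=T/2$ and $B=CT^{-1/(1-\theta)}$. Lemma 2.1 gives $\log D_m(-B)\le CT^{-\theta/(1-\theta)}$. The maximum over $\lambda\ge2$ of $C\lambda^\theta\log\lambda-\lambda T/2$ is bounded by the right side of (4.2). $\Box$

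The second proposition gives lower bounds. Its proof follows an idea of Güichal [13].

**Proposition 4.3.** *Suppose that $d+1$ eigenvalues, counted with multiplicity, are at most $\lambda$ and lie in an interval of length $\delta>0$, where $d\ge1$. Then*
$$\mathcal C(T)\ge\frac{e^{-\lambda T}}{\lambda\sqrt{Tm(K)}}\Big(\frac d{e\delta T}\Big)^d.\tag{4.3}$$
*In particular, if $N_m(\lambda)\ge c\lambda^\theta$ for large $\lambda$, with $0<\theta<1$, then $\log\mathcal C(T)\ge c'T^{-\theta/(1-\theta)}$ for small $T$.*

**Proof.** All sums run over the $d+1$ indices. Choose real $c_n$ with $\sum c_n^2=1$ and $\sum c_n\Theta_n\lambda_n^{k+1}=0$ for $0\le k<d$. Put
$$y(t)=\sum c_n\lambda_n\Theta_ne^{-\lambda_nt}.$$
Taylor's formula in the variable $\lambda_n$, at the smallest of these eigenvalues, gives
$$|y(t)|\le\lambda\sqrt{m(K)}\,(\delta t)^d/d!.$$
If $h$ steers $u^0=\sum c_n\phi_n$ to zero, then by (2.3),
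$$e^{-\lambda T}\le\sum c_n^2e^{-\lambda_nT}=\Big|\int_0^Ty(t)h(T-t)\,dt\Big|.$$
The Cauchy–Schwarz inequality and $d!\ge(d/e)^d$ yield (4.3).

For the last assertion, take $\delta=\lambda=c_1T^{-1/(1-\theta)}$ and $d=\lceil e^2\lambda T\rceil$. If $c_1$ and $T$ are small, then $N_m(\lambda)\ge d+1$. The right side of (4.3) is at least $e^{d-\lambda T}/(\lambda\sqrt{Tm(K)})$. $\Box$

**Proof of Theorem 4.1.** We first verify (3.1), with $\varepsilon_j=\varepsilon j^{-a}$ and $J=\lceil\Lambda^{3+2/(a-1)}\rceil$. The operators $\mathbf G_{\delta_{x_j}}$ on $\mathcal V$ are independent. They have mean $\mathbf G_\mu/\mu(K)$ and Hilbert–Schmidt norm at most $\|G\|$. Hence
$$\mathbb E\Big\|\mathbf G_\mu-\frac{\mu(K)}J\sum_{j\le J}\mathbf G_{\delta_{x_j}}\Big\|_{HS}^2\le\frac C{\Lambda^3}.$$
By Chebyshev's inequality and the Borel–Cantelli lemma, this norm is almost surely at most $1/(4\Lambda)$ for large $\Lambda\in2^{\mathbb N}$. For such $\Lambda$,
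$$\int v^2\,d\bar m\le\Big(\frac1{4\Lambda}+\|G\|\sum_{j>J}\varepsilon_j\Big)\mathcal E(v)+\bar m(K)\max_{j\le J}v(x_j)^2.$$
The sum over $j>J$ is $O(\Lambda^{-2})$, so (3.1) holds for large $\Lambda$.

By (4.1) and the Borel–Cantelli lemma, almost surely $\Theta(x_j)\neq0$ for all $j$, and $|\Theta(x_j)|^{-\gamma}\le j$ for large $j$. We fix such positions and apply Theorem 3.1 with $\lambda_n\le\Lambda<2\lambda_n$. Almost surely every $\Delta_n$ is positive, and for large $n$,
$$\log\frac1{\Delta_n}\le2V_m(2\lambda_n)+C\big(W_m(2\lambda_n)+\log\lambda_n\big)\log\lambda_n.\tag{4.4}$$

Let $\nu=\sum M_j\delta_{x_j}$. Lemma 2.1 ii) with $y_i=x_i$ gives $N_\nu(\lambda)\le k+C\lambda k^{1-a}$ for every $k\geq 1$. Thus $N_\nu(\lambda)=O(\lambda^{1/a})$, and
$$N_m(\lambda)\le N_\mu(2\lambda)+O(\lambda^{1/a}).$$
By Lemma 2.1 iii), the right side of (4.4) is $o(\lambda_n)$. Under the additional hypothesis it is $O(\lambda_n^\theta\log\lambda_n)$. Proposition 4.2 completes the proof. $\Box$

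**Corollary 4.4.** *Let $(K,R)$ be an infinite compact resistance space of finite upper box dimension. Let $\mu$ be any finite measure of full support, and let $p\in K$. With the random masses of Theorem 4.1, Systems (1.4) and (1.5) are almost surely null controllable in every time.*

**Proof.** For some $s>0$ and all $r\le1$, the space $K$ is covered by $Cr^{-s}$ balls of radius $r$. By (2.4) and Lemma 2.1 ii),
$$N_\mu(\lambda)\le Cr^{-s}+\lambda r\mu(K).$$
Hence $N_\mu(\lambda)=O(\lambda^{s/(s+1)})$. Since $\Theta=1$, condition (4.1) holds. $\Box$

**Remark 4.5.** Theorem 4.1 also applies to higher order equations in Euclidean domains. Let $\Omega\subset\mathbb R^d$, $d\le3$, be smooth, bounded and connected. Let $b$ be measurable and bounded between two positive constants. Take $\mathcal V=H^2\cap H_0^1(\Omega)$, $\mathcal E(v)=\int b|\Delta v|^2$ and $\mu=dx$.

Sobolev's embedding gives (1.1), and the min-max principle gives $N_\mu(\lambda)=O(\lambda^{d/4})$. For $p\in\Omega$, Hopf's lemma gives
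$$G_p=(-\Delta)^{-1}b^{-1}(-\Delta)^{-1}\delta_p\ge c\operatorname{dist}(\cdot,\partial\Omega).$$
Take $\Theta$ proportional to $G_p$. With the random masses, the equation $m\,u_t+\Delta(b\Delta u)=h(t)\delta_p$ with hinged boundary conditions is then almost surely null controllable in every time.

## 5. Minimal Time On The Sierpiński Gasket

Let $K$ be the gasket, with its standard resistance form $\mathcal E_0$ and its standard self-similar probability measure $\mu$. Let $x_1,x_2,\dots$ list the vertices level by level. Put
$$\theta=\frac{\log3}{\log5},\qquad\beta=\frac1\theta-1=\frac{\log(5/3)}{\log3}<\frac12.$$
The next theorem shows that the estimates of Sections 3 and 4 are attained.

**Theorem 5.1.** *Let $(\varepsilon_j)$ be positive and nonincreasing, with $\varepsilon_j\le j^{-3}$, and set*
$$L=\limsup_{j\to\infty}j^{-\beta}\log\frac1{\varepsilon_j}\in[0,\infty].$$
*Let the $M_j$ be independent and uniform in $(0,\varepsilon_j)$, and let $p\in K$. For each of the Systems (1.4) and (1.5), almost surely*
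$$cL\le T_0\le CL,$$
*where $c,C>0$ do not depend on $(\varepsilon_j)$. If $\varepsilon_j=j^{-a}$ with $a\ge3$, then almost surely*
$$\log\mathcal C(T)\asymp T^{-\frac\theta{1-\theta}}\,|\log T|^{\frac1{1-\theta}}\qquad\text{as }T\to0.$$

The lower bounds come from the following lemma, which holds in the general setting of Section 1.

**Lemma 5.2.** *Let $\lambda$ be an eigenvalue for $\mu$ of multiplicity at least $2d+1$, where $d\ge1$. Let $m$ be given by (1.2), and let $r>0$ satisfy $\|G\|\sum_{j>d}M_j\le r\le1/(2\lambda)$. Then*
$$\mathcal C(T)\ge\frac{e^{-2\lambda T}}{2\lambda\sqrt{Tm(K)}}\Big(\frac d{9r\lambda^2T}\Big)^d.\tag{5.1}$$

**Proof.** The elements of the eigenspace which vanish at $x_1,\dots,x_d$ form a space of dimension at least $d+1$. On this space,
$$\|(\mathbf G_m-\lambda^{-1})v\|_{\mathcal V}\le r\|v\|_{\mathcal V}.$$
By the spectral theorem, $\mathbf G_m$ has at least $d+1$ eigenvalues in $[\lambda^{-1}-r,\lambda^{-1}+r]$. Their reciprocals are at most $2\lambda$ and lie in an interval of length $3r\lambda^2$. Apply (4.3). $\Box$

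**Proof of Theorem 5.1.** We use three known facts [5, 12, 15]. Let $F_w$, $|w|=k$, be the $3^k$ similarities of $K$ onto its cells of level $k$.

* We have $\mathcal E_0(v)=(5/3)^k\sum_{|w|=k}\mathcal E_0(v\circ F_w)$, and each cell has measure $3^{-k}$.
* We have $|v(x)-v(y)|^2\le C\mathcal E_0(v)$ for all $x,y\in K$.
* There are $\lambda_*>0$ and a nonzero $\psi\in\mathcal F$, vanishing at the three corners, with $\mathcal E_0(\psi,v)=\lambda_*\int\psi v\,d\mu$ for all $v\in\mathcal F$.

*Upper bounds.* Let $J\asymp3^k$ be the number of vertices of level at most $k$. Comparing $v$ on each cell with its value at a corner, we get
$$\int v^2\,d\mu\le2\max_{j\le J}v(x_j)^2+C5^{-k}\mathcal E_0(v).$$
Choose the least $k$ with $C5^{-k}\le1/(4\Lambda)$. Then $J\asymp\Lambda^\theta$ and
$$\sum_{j>J}\varepsilon_j=O(\Lambda^{-2\theta})=o(1/\Lambda).$$
So (3.1) holds for large $\Lambda$.

By (3.1), a combination of eigenfunctions with eigenvalues at most $\Lambda$ is zero if it vanishes at $x_1,\dots,x_J$. Thus $N_m(\Lambda)\le J$. Together with (2.1), this gives $N_m(\lambda)\le C\lambda^\theta$ for all $\lambda>0$. Theorem 3.1 and Lemma 2.1 now yield, for large $n$ and dyadic $\Lambda\in[\lambda_n,2\lambda_n)$,
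$$\log\frac1{\Delta_n}\le C\Lambda^\theta\Big(\log\Lambda+\log\frac1{\varepsilon_J}\Big).$$
Since $\Lambda^\theta J^\beta\asymp\Lambda$, both upper bounds follow from Proposition 4.2.

*Lower bounds.* The functions $\psi\circ F_w^{-1}$, extended by zero, are $3^k$ independent eigenfunctions of $(\mathcal E_0,\mu)$ with eigenvalue $5^k\lambda_*$. All but at most one of them vanish at $p$. For large $k$, Lemma 5.2 therefore applies in both cases, with
$$d=3^{k-1},\qquad\lambda=5\lambda_*d^{1+\beta},\qquad r=3\|G\|\varepsilon_d^{2/3}.$$
Indeed, $\sum_{j>d}\varepsilon_j\le\sum_j\min(\varepsilon_d,j^{-3})\le3\varepsilon_d^{2/3}$, and $9r\lambda\le d^{-1/2}$ for large $d$ because $\beta<1/2$.

For fixed $T$, inequality (5.1) gives
$$\log\mathcal C(T)\ge\tfrac23\,d\log\frac1{\varepsilon_d}-10\lambda_*Td^{1+\beta}-O(d\log d).$$
By monotonicity, the upper limit of $d^{-\beta}\log(1/\varepsilon_d)$ along the powers of $3$ is at least $3^{-\beta}L$. Hence $\mathcal C(T)=\infty$ for $T<3^{-\beta}L/(15\lambda_*)$.

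Finally, let $T$ be small, and let $d$ be the largest power of $3$ with $\lambda T\le\frac1{10}d\log d$. Then $d\asymp(|\log T|/T)^{1/\beta}$, and (5.1) gives
$$\log\mathcal C(T)\ge d\log\frac{10\sqrt d}{\log d}-\frac15d\log d-O(\log d)\ge\frac14d\log d.$$
This is the required bound, since $1/\beta=\theta/(1-\theta)$. $\Box$

The lower bounds hold for all positions $x_j$ and all masses $0\le M_j\le\varepsilon_j$. In particular, finitely many masses never make the gasket null controllable from a point.

**Remark 5.3.** The first condition in (4.1) cannot be replaced by $\lambda_n\ge cn\log n$. Let $K$ be a discrete star with centre $p$. For each $k\ge1$, give it $3d_k$ leaves, where $d_k=2^{k^3}$. Each of these leaves has mass $1/(k^2d_k)$ and is joined to $p$ by a resistance $1/k$. This is a compact resistance space of finite mass.

For (1.4), the eigenvalues for $\mu$ are $d_k\log_2d_k$, with multiplicity $3d_k$. So $\lambda_n\ge cn\log n$. If $M_j\le j^{-a}$ with $a>2$, Lemma 5.2 with $d=d_k$ and $r=Cd^{1-a}$ gives
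$$\log\mathcal C(T)\ge\Big(a-2-\frac{2T}{\log2}-o(1)\Big)d\log d.$$
Hence $T_0>0$ for every such loading.

## 6. The Continuum Random Tree

Let $X:[0,\zeta]\to[0,\infty)$ be a continuous excursion, and put
$$R(s,t)=X_s+X_t-2\min_{[s\wedge t,\,s\vee t]}X.$$
Identifying times at distance zero gives a compact real tree. Its root $p$ is the class of $0$, and its mass $m$ is the image of Lebesgue measure. When $X$ is the normalized Brownian excursion, this is the continuum random tree of Aldous [1], up to a constant factor in the metric.

The tree carries a resistance form whose resistance metric is $R$. Croydon and Hambly [7] proved that almost surely the counting function of its Neumann Laplacian satisfies
$$N(\lambda)\sim c\lambda^{2/3}\qquad\text{with }c>0.\tag{6.1}$$
The two counting functions associated with (2.4) differ from $N$ by at most one.

**Theorem 6.1.** *On the continuum random tree with its own mass measure, Systems (1.4) and (1.5) with control at the root are almost surely null controllable in every time. There are random constants $c,C>0$ such that, for small $T$,*
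$$cT^{-2}\le\log\mathcal C(T)\le CT^{-2}|\log T|^3.$$
*In particular, almost surely the Neumann spectrum is simple and no eigenfunction vanishes at the root.*

We pull functions back to $[0,\zeta]$. Then $m$ is Lebesgue measure, $\Theta=1$, and
$$G(s,t)=\kappa+\min_{[s\wedge t,\,s\vee t]}X.$$
Suppose that $I=(\tau,\tau+\sigma)\subset(0,\zeta)$ codes a branch. This means that
$$X_{\tau+s}=X_\tau+\sqrt\sigma\,Y_{s/\sigma}\qquad(0\le s\le\sigma)$$
for an excursion $Y$ of duration one. Let $m^\circ$ be Lebesgue measure on $[0,\zeta]\setminus I$. The eigenvalues for $m^\circ$, and the functions $g_{m^\circ}$ and $P_{m^\circ}$ at $\tau$, depend only on $\tau$ and on the path $X^\circ$ obtained by cutting out $I$. The next lemma shows that a small branch acts as a point mass.

**Lemma 6.2.** *Assume that $\sigma^{3/2}\max Y\le1/(4\Lambda)$. Let $\mathbf Y$ be the operator on $L^2(0,1)$ with kernel $\min_{[s\wedge t,s\vee t]}Y$, and put*
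$$M(\sigma,z)=\sum_{k\ge0}z^k\sigma^{1+3k/2}\langle\mathbf Y^k1,1\rangle,\qquad0<z<2\Lambda.$$
*Then $M$ is $C^1$ and $\partial_\sigma M\ge1$. At the point $\tau$, for $0<z<2\Lambda$,*
$$g_m(z)=\frac{g_{m^\circ}(z)}{1-zM(\sigma,z)g_{m^\circ}(z)},\qquad|P_m(\tau,z)|\ge\frac12|P_{m^\circ}(\tau,z)|,$$
*where the first relation is understood away from the eigenvalues for $m$ and $m^\circ$.*

**Proof.** The operator $\mathbf Y$ is nonnegative, with trace at most $\max Y$. So the series converges geometrically and has nonnegative coefficients. Its first term is $\sigma$. This proves the assertions on $M$.

Let $\pi$ send $I$ to $\tau$ and fix all other points. Then
$$G(s,t)=G(\pi s,\pi t)+G^I(s,t),$$
where $G^I(s,t)=\min_{[s\wedge t,s\vee t]}X-X_\tau$ on $I\times I$, and $G^I=0$ elsewhere. Write $\mathbf G_m=\mathbf G^\pi+\mathbf G^I$ accordingly. On $L^2(I)$, the operator $\mathbf G^I$ is unitarily equivalent to $\sigma^{3/2}\mathbf Y$ by rescaling. Hence
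$$\det(\mathrm{Id}-z\mathbf G^I)\ge1-z\operatorname{tr}\mathbf G^I\ge\frac12,\qquad\int_I(\mathrm{Id}-z\mathbf G^I)^{-1}1\,ds=M(\sigma,z).$$

We factor
$$\mathrm{Id}-z\mathbf G_m=(\mathrm{Id}-z\mathbf B)(\mathrm{Id}-z\mathbf G^I),\qquad\mathbf B=\mathbf G^\pi(\mathrm{Id}-z\mathbf G^I)^{-1}.$$
The range of $\mathbf B$ consists of functions constant on $I$. On such functions, $\mathbf B$ acts as $\mathbf G_{m'}$ with $m'=m^\circ+M(\sigma,z)\delta_\tau$, the constant being read as the value at $\tau$. Therefore
$$D_m(z)=\det(\mathrm{Id}-z\mathbf G^I)\,D_{m'}(z).$$
The operator $(\mathrm{Id}-z\mathbf G^I)^{-1}$ does not change values outside $I$. So $(\mathbf R_z^mf)(\tau)=(\mathbf R_z^{m'}f)(\tau)$ for every continuous $f$ which is constant on $\bar I$. This applies to $f=1$ and $f=G_\tau$. Lemma 3.2 now gives both relations away from the eigenvalues, and the second extends to all $z\in(0,2\Lambda)$ by continuity. $\Box$

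**Proof of Theorem 6.1.** We work under Itô's measure $\mathbf n$ on positive Brownian excursions, and use the following facts [19, Chapter XII].

* The duration has distribution $\mathbf n(\zeta\in dt)=ct^{-3/2}dt$. Given $\zeta$, the rescaled path is a normalized excursion, whose maximum has finite mean.
* Given $\zeta>t$ and the path up to $t$, the path after $t$ is a Brownian motion stopped at zero.
* The excursions of a Brownian motion above its running minimum, indexed by local time, form a Poisson point process with intensity $\mathbf n$.

Rescaling the tree changes (1.4) and (1.5) only by constant factors in time, in the control and in the norms. So it suffices to prove the theorem for $\mathbf n$-almost every $X$.

*Step 1: choice of small branches.* For large $\Lambda\in2^{\mathbb N}$, put
$$r=\Lambda^{-4},\qquad\ell=\Lambda^{-20},\qquad\eta=\Lambda^{-31}.$$
Fix $t\in r\mathbb N\cap(0,\Lambda]$ and condition on $\zeta>t$. Continue the Brownian motion after time $t$ independently beyond its first zero. Let $(\tau,\tau+\sigma)$ be its first excursion interval above the running minimum with $\ell<\sigma<2\ell$. Let $Y$ be the normalized shape of this excursion.

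By the Poisson description, three objects are independent: the length $\sigma$, the shape $Y$, and the path with this excursion cut out, marked at $\tau$. The density of $\sigma$ is at most $C/\ell$. The event $\{\tau<\zeta\}$ is determined by the third object. On this event the interval codes a branch of $X$.

*Step 2: exceptional events.* We discard three events, each of conditional probability at most $C\Lambda^{-8}$.

The first is $\{\tau>t+r\}$. The chosen excursion occurs at an exponential local time of mean $C\sqrt\ell$, independent of the excursions with length outside $(\ell,2\ell)$. The time $\tau-t$ is the total length of the earlier excursions. Thus
$$\mathbb E\min(\tau-t,r)\le C\sqrt\ell\int_0^\infty\min(s,r)s^{-3/2}\,ds\le C\sqrt{\ell r}.$$
So this event has probability at most $C\sqrt{\ell/r}=C\Lambda^{-8}$.

The second is $\{\max Y>\Lambda^8\}$, which we bound by Markov's inequality. Outside it, the hypothesis of Lemma 6.2 holds for all $\sigma\in(\ell,2\ell)$.

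The third is the event that all of the following hold:

* $\tau<\zeta$ and $\max Y\le\Lambda^8$;
* $(\kappa+\max X^\circ)(\zeta-\sigma)\le\Lambda$;
* $m$ has an eigenvalue in $E_{m^\circ}(\tau,\Lambda,\eta)$ of weight at least $1/\Lambda$ at $\tau$.

Condition on $Y$ and on the marked cut path. These determine the first two requirements and the set $E_{m^\circ}(\tau,\Lambda,\eta)$. Lemma 3.3, applied to $X^\circ$, bounds the measure of this set by $\eta\Lambda$. By Lemmas 6.2 and 3.4, the probability of the third event is at most $C\eta\Lambda^3/\ell=C\Lambda^{-8}$.

There are at most $\Lambda^5$ values of $t$, and $\mathbf n(\zeta>t)\le C\Lambda^2$ for each of them. The discarded events thus have total measure at most $C/\Lambda$. By the Borel–Cantelli lemma, almost everywhere none of them occurs for large $\Lambda\in2^{\mathbb N}$.

*Step 3: conclusion.* Fix such a path, which we may take to be Hölder continuous of order $1/3$ and to satisfy (6.1). Let $\Lambda$ be large and $\lambda_n\le\Lambda$. There is $s$ with $\phi_n(s)^2\ge1/\zeta$. For $|s-s'|\le3r$,
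$$|\phi_n(s)-\phi_n(s')|^2\le\lambda_nR(s,s')\le C\Lambda r^{1/3}=C\Lambda^{-1/3}.$$
Hence $\phi_n^2\ge1/(4\zeta)\ge1/\Lambda$ on a subinterval of $[0,\zeta]$ of length $3r$. Its interior contains $[t,t+r]$ for one of the times $t$ of Step 1. For the corresponding branch we have $\tau<\zeta$ and $\phi_n(\tau)^2\ge1/\Lambda$. It follows that $\lambda_n\notin E_{m^\circ}(\tau,\Lambda,\eta)$.

By (3.5) and Lemma 6.2, $2\Lambda\Delta_n\ge|P_{m^\circ}(\tau,\lambda_n)|$. Since $m^\circ\le m$, Lemma 2.1 and (6.1) give
$$\log\frac1{\Delta_n}\le2V_m(\Lambda)+C\big(W_m(\Lambda)+\log\Lambda\big)\log\Lambda\le C\Lambda^{2/3}\log\Lambda.$$
Propositions 4.2 and 4.3, with $\theta=2/3$, give null controllability and the two bounds on the cost.

Finally, a Neumann eigenfunction vanishing at $p$ could not be steered to zero in (1.5). So no such eigenfunction exists, and every eigenspace has dimension one. $\Box$

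We do not know whether the logarithmic factor in Theorem 6.1 can be removed.

## References

[1] D. Aldous, The continuum random tree III, *Ann. Probab.* 21 (1993), 248–289.

[2] G. Alessandrini and L. Escauriaza, Null-controllability of one-dimensional parabolic equations, *ESAIM Control Optim. Calc. Var.* 14 (2008), 284–293.

[3] K. Ammari and H. Bouzidi, Null boundary controllability of a one-dimensional heat equation with internal point masses and variable coefficients, arXiv:2108.13763.

[4] F. Ammar Khodja, A. Benabdallah, M. González-Burgos and L. de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, *J. Funct. Anal.* 267 (2014), 2077–2151.

[5] M. T. Barlow and J. Kigami, Localized eigenfunctions of the Laplacian on p.c.f. self-similar sets, *J. London Math. Soc.* 56 (1997), 320–332.

[6] J. Ben Amara and H. Bouzidi, Null boundary controllability of a one-dimensional heat equation with an internal point mass and variable coefficients, arXiv:1603.09501.

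[7] D. Croydon and B. Hambly, Self-similarity and spectral asymptotics for the continuum random tree, *Stochastic Process. Appl.* 118 (2008), 730–754.

[8] R. Dáger and E. Zuazua, *Wave Propagation, Observation and Control in 1-d Flexible Multi-structures*, Springer, 2006.

[9] S. Dolecki, Observability for the one-dimensional heat equation, *Studia Math.* 48 (1973), 291–305.

[10] H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Rational Mech. Anal.* 43 (1971), 272–292.

[11] L. Friedlander, Genericity of simple eigenvalues for a metric graph, *Israel J. Math.* 146 (2005), 149–156.

[12] M. Fukushima and T. Shima, On a spectral analysis for the Sierpinski gasket, *Potential Anal.* 1 (1992), 1–35.

[13] E. N. Güichal, A lower bound of the norm of the control operator for the heat equation, *J. Math. Anal. Appl.* 110 (1985), 519–527.

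[14] S. W. Hansen and J. J. Martinez, Null boundary controllability of a 1-dimensional heat equation with an internal point mass, arXiv:1506.07940.

[15] J. Kigami, *Analysis on Fractals*, Cambridge University Press, 2001.

[16] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, American Mathematical Society, 1964.

[17] P. Martin, L. Rosier and P. Rouchon, Null controllability of one-dimensional parabolic equations by the flatness approach, *SIAM J. Control Optim.* 54 (2016), 198–220.

[18] S. Micu and E. Zuazua, On the controllability of a fractional order parabolic equation, *SIAM J. Control Optim.* 44 (2006), 1950–1972.

[19] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[20] B. Simon and T. Wolff, Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians, *Comm. Pure Appl. Math.* 39 (1986), 75–90.

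[21] K. Uhlenbeck, Generic properties of eigenfunctions, *Amer. J. Math.* 98 (1976), 1059–1078.

[22] F. Wegner, Bounds on the density of states in disordered systems, *Z. Phys. B* 44 (1981), 9–15.
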